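# On distinguishability of two unbounded sets of hypotheses

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G10; Secondary 62G20.

*Key words and phrases.* Distinguishability, signal detection, composite hypotheses, finite-dimensional projections, local entropy.

**Abstract.** A signal observed in Gaussian white noise belongs to one of two sets $\Theta_1,\Theta_2\subset L_2(0,1)$. Ermakov showed that two bounded sets are distinguishable iff some finite-dimensional projection keeps them apart. This fails for unbounded sets. We replace the single projection by projections of bounded dimension, chosen separately in each ball of a given radius. The resulting local condition is always necessary. It is sufficient for all pairs of subsets of a set $U$ iff the local entropy of $U$ grows at most quadratically at large scales, and it then gives the exact error exponent. If at least one of the two sets satisfies the entropy condition, they are distinguishable iff the cones they generate in the Hilbert space of some Gaussian kernel form a positive angle. For two arbitrary sets this angle bounds the risk from below, and separation by an entire functional with controlled Taylor coefficients is necessary and sufficient. For densities, a local condition is always necessary, and it is sufficient when an approximately dominating density can be estimated.

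## 1. General Setting and Main Results

Before the rates or the efficiency of nonparametric tests can be discussed, one has to know whether any test separates the hypothesis from the alternative uniformly. A positive distance between the two sets does not guarantee this (Burnashev (1979)).

General answers were given by Kraft (1955), Le Cam and Schwartz (1960), and Larsson, Ramdas and Ruf (2026). They are expressed through the laws of the whole sample. Ermakov (1996) found an answer in terms of the parameter sets themselves: two bounded subsets of $L_2$ are distinguishable iff their projections on some finite-dimensional subspace are separated. Ermakov (2015) restated this through weak closures, for bounded sets of signals and uniformly integrable sets of densities.

The closest results we know that do not depend on a bound for the signals treat a simple hypothesis. There the second moment method gives lower bounds (Ingster and Suslina (2003)). Abdalla, Paouris and Vershynin (2026) matched these bounds for regular sets of alternatives. Zheng and Wang (2026) showed that the method is sharp up to a constant factor in amplitude for every compact set of alternatives in $\mathbb R^d$.

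In this paper both sets may be composite and unbounded. We find a local form of the projection theorem and determine its exact range of validity in white noise. We then give criteria that apply outside this range.

We observe
$$dY(t)=S(t)\,dt+\epsilon\,dw(t),\qquad t\in(0,1),$$
and test $S\in\Theta_1$ against $S\in\Theta_2$, where $\Theta_1,\Theta_2$ are nonempty subsets of $L_2=L_2(0,1)$. In an orthonormal basis $e_0,e_1,\dots$ we write $Y=S+\epsilon\xi$, with law $P_{S,\epsilon}$. For a test $K$ with values in $[0,1]$ put
$$\alpha(K)=\sup_{S\in\Theta_1}E_{S,\epsilon}K,\qquad \beta(K)=\sup_{S\in\Theta_2}E_{S,\epsilon}(1-K),\qquad \gamma_\epsilon=\inf_K\{\alpha(K)+\beta(K)\}.$$
The risk $\gamma_\epsilon$ is nondecreasing in $\epsilon$. The sets are *distinguishable* if $\gamma_\epsilon<1$ for some $\epsilon$.

By randomization, one observation can be split into independent observations with any noise levels $\epsilon_i$ satisfying $\sum\epsilon_i^{-2}=\epsilon^{-2}$. Repeating a test on such copies shows that $\gamma_\epsilon\to0$ as $\epsilon\to0$ for distinguishable sets.

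Let $\Pi_H$ be the orthogonal projection on a subspace $H$, let $B(x,R)$ be a closed ball, and let $\Phi$ be the standard normal distribution function.

Ermakov (1996) asks only that the projections be disjoint. This must be read with closures, as in his later paper. Indeed, the closed bounded sets $\{0\}$ and $\{e_0/k+e_k:k\ge1\}$ have disjoint projections on $e_0$, but they are indistinguishable by Theorem 1.1(i) below. The criterion for bounded sets is therefore
$$\sup_{\dim H<\infty}\operatorname{dist}(\Pi_H\Theta_1,\Pi_H\Theta_2)>0.\tag{1.1}$$

One unbounded direction is enough to destroy its necessity. The sets
$$\Theta_1=\{ke_0:k\ge1\},\qquad \Theta_2=\{ke_0+e_k:k\ge1\}\tag{1.2}$$
violate (1.1), yet one can first estimate $k$ and then examine the coordinate $e_k$. So the subspace should be allowed to depend on the location. Define
$$\Delta=\inf_{R>0}\ \sup_{m\ge1}\ \inf_{x\in L_2}\ \sup_{\dim H\le m}\ \operatorname{dist}\Big(\Pi_H\big(\Theta_1\cap B(x,R)\big),\ \Pi_H\big(\Theta_2\cap B(x,R)\big)\Big),$$
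where the distance to the empty set is infinite. For bounded sets, $\Delta$ is the left side of (1.1). For the sets (1.2), $\Delta=1$.

A set is *$r$-separated* if its distinct points are at distance at least $r$. The following condition on $U\subset L_2$ will replace boundedness.

**(E)** There are $A,r_0>0$ such that, for all $r\ge r_0$ and $x\in L_2$, every $r$-separated subset of $U\cap B(x,2r)$ has at most $e^{Ar^2}$ points.

Nothing is required at small scales. Condition (E) holds for bounded sets, for finite-dimensional subspaces, and for the infinite-dimensional lattice generated by the vectors $\sqrt{\log(j+1)}\,e_j$, $j\ge1$. It is preserved under finite unions and under addition of a bounded set.

**Theorem 1.1.**

(i) *For arbitrary sets and every $\epsilon>0$, we have $\gamma_\epsilon\ge2\Phi(-\Delta/(2\epsilon))$. In particular, $\Delta>0$ is necessary for distinguishability.*

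(ii) *If $\Theta_1\cup\Theta_2$ satisfies (E), then the sets are distinguishable iff $\Delta>0$, and*
$$\lim_{\epsilon\to0}\epsilon^2\log\gamma_\epsilon=-\Delta^2/8.$$

(iii) *If $U$ does not satisfy (E), then for every $M>0$ there are closed countable sets $\Theta_1,\Theta_2\subset U$ which are indistinguishable and have $\Delta\ge M$.*

Thus every solvable problem is locally parametric, and (E) describes exactly the sets $U$ within which the converse holds.

In (ii) it is not enough that one set satisfies (E). The sets $\{0\}$ and $\{(\log k)^{1/3}e_k:k\ge2\}$ have $\Delta>0$, but the uniform prior on $2\le k\le N$, with $N\to\infty$, shows that they are indistinguishable.

To treat an arbitrary alternative we use another quantity, which depends only on pairwise distances. Put
$$\langle\mu,\mu'\rangle_\epsilon=\iint e^{-\|S-S'\|^2/(2\epsilon^2)}\,\mu(dS)\,\mu'(dS'),\qquad
\kappa_\epsilon=\sup_{\mu_1,\mu_2}\frac{\langle\mu_1,\mu_2\rangle_\epsilon}{\langle\mu_1,\mu_1\rangle_\epsilon^{1/2}\,\langle\mu_2,\mu_2\rangle_\epsilon^{1/2}},$$
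where $\mu_i$ runs over the nonzero, finitely supported, positive measures on $\Theta_i$. This is the cosine of the angle between two convex cones. The same quotient defines the Cauchy–Schwarz divergence of kernel density estimates (Jenssen et al. (2006)).

**Theorem 1.2.**

(i) *For arbitrary sets and every $\epsilon>0$,*
$$\gamma_\epsilon\ge1-\tfrac12\sqrt{\kappa_\epsilon^{-2}-1}.\tag{1.3}$$

(ii) *Let $\Theta_1$ satisfy (E) and let $\Theta_2$ be arbitrary. Then the sets are distinguishable iff $\kappa_\sigma<1$ for some $\sigma>0$. More precisely, $\kappa_\sigma\le\kappa<1$ implies $\gamma_{c\sigma}\le1/2$, where $c>0$ depends only on $\kappa$, $A\sigma^2$ and $r_0/\sigma$.*

For $\Theta_1=\{0\}$, the number $\kappa_\epsilon^{-2}$ is the infimum of the second moments of mixture likelihood ratios. In that case (i) is the classical bound, and (ii) is in substance due to Zheng and Wang (2026). Inequality (1.3) extends the second moment method to two composite hypotheses without putting a mixture density in a denominator.

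**Remark.** Suppose $\Theta_1$ lies in a subspace of dimension $d$. Then (E) holds with $r_0=\sigma$ and $A=\sigma^{-2}d\log5$ for every $\sigma$. Hence $\kappa_\sigma\ge0.9$ gives $\gamma_\sigma\ge3/4$, while $\kappa_\sigma\le0.9$ gives $\gamma_{c(d)\sigma}\le1/2$. For such hypotheses the angle determines the critical noise level against any alternative, up to a factor depending only on $d$.

When neither set satisfies (E) we have an analytic criterion. Tensors carry the Hilbert–Schmidt norm.

**Theorem 1.3.** *Two arbitrary sets are distinguishable iff there are a constant $C$ and a function $f:L_2\to\mathbb R$ such that $\sup_{\Theta_1}f<\inf_{\Theta_2}f$ and, for every $S\in\Theta_1$,*
$$f(S+h)=f(S)+\sum_{k\ge1}\frac{\langle T_k(S),h^{\otimes k}\rangle}{\sqrt{k!}},\qquad h\in L_2,$$
*with symmetric tensors satisfying $\|T_k(S)\|\le C^k$.*

No bound on the Taylor coefficients is required at points of $\Theta_2$.

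Now let $X_1,\dots,X_n$ be independent with density $S$ with respect to a probability measure $\nu$ on $\Omega$, and let $P_S$ be the law of $X_1$. The sets $\Theta_1,\Theta_2$ are arbitrary sets of densities. They are distinguishable if the minimax risk is below one for some $n$. For a density $Q$ and a finite measurable partition $\mathcal P$ of $\Omega$ put
$$B(Q,R,\eta)=\Big\{S:\int(S-RQ)_+\,d\nu\le\eta\Big\},\qquad d_{\mathcal P}(S,S')=\sum_{I\in\mathcal P}|P_S(I)-P_{S'}(I)|.$$
The counterparts of $\Delta>0$ and of (E) are the following.

**(L)** There is $\eta>0$ such that for every $R\ge1$ one can find $m$ with this property. For each density $Q$, some partition $\mathcal P$ with at most $m$ cells satisfies $d_{\mathcal P}(S,S')\ge\eta$ for all $S\in\Theta_1\cap B(Q,R,\eta)$ and $S'\in\Theta_2\cap B(Q,R,\eta)$.

**(D)** For every $\eta>0$ there are $n$, $R\ge1$ and a density estimator $\hat Q(X_1,\dots,X_n)$ with countably many values such that, under each $S\in\Theta_1\cup\Theta_2$, we have $S\in B(\hat Q,R,\eta)$ with probability at least $7/8$.

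**Theorem 1.4.** *Distinguishable sets of densities always satisfy (L). Under (D), condition (L) is also sufficient for distinguishability.*

Uniformly integrable sets, including bounded subsets of $L_2(\nu)$, satisfy (D) with $\hat Q=1$. For them (L) reduces to the known criterion with one partition. Condition (D) also covers, for example, all translates of the laws on $[0,1]$ with Lebesgue density at most $2$. There one takes the uniform law on $[\lfloor X_1\rfloor-1,\lfloor X_1\rfloor+2]$ and $R=6$.

We leave two questions open: whether $\kappa_\sigma<1$ is sufficient when neither set satisfies (E), and whether (D) is sharp in the sense of Theorem 1.1(iii).

## 2. Proof of Theorem 1.1. Local projections in Gaussian white noise

We use the Wiener chaos expansion in the following form (see Janson (1997)). Functions $g\in L_2(P_{x,\epsilon})$ correspond bijectively to square summable sequences of symmetric tensors $T_k\in L_2^{\otimes k}$, $k\ge0$, in such a way that
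$$E_{x,\epsilon}g^2=\sum_{k\ge0}\|T_k\|^2,\qquad E_{x+h,\epsilon}\,g=\sum_{k\ge0}\frac{\langle T_k,h^{\otimes k}\rangle}{\epsilon^k\sqrt{k!}},\quad h\in L_2.\tag{2.1}$$

The first lemma says that a power function is nearly finite-dimensional on each ball. Related observations appear in Ermakov (1996, Lemma 2.3) and Janssen (2000).

**Lemma 2.1.** *Let $K$ be a test and $f(S)=E_{S,\epsilon}K$. For any $x\in L_2$ and $m\ge1$ there is a subspace $H$ with $\dim H\le m$ such that*
$$|f(x+h)-f(x+\Pi_Hh)|\le\frac1{\sqrt m}\sum_{k\ge1}\frac{k\,(R/\epsilon)^k}{\sqrt{k!}}\qquad\text{whenever }\|h\|\le R.$$

*Proof of Lemma 2.1.* Apply (2.1) to $g=K$. The nonnegative quadratic form $q(u)=\sum_{k\ge1}\|T_k(u,\cdot)\|^2$ has trace $\sum_{k\ge1}\|T_k\|^2\le1$. Let $H$ be spanned by eigenvectors for its $m$ largest eigenvalues. Then $q(u)\le\|u\|^2/m$ on $H^\perp$.

Write $h_1=\Pi_Hh$ and $h_2=h-h_1$. We have
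$$h^{\otimes k}-h_1^{\otimes k}=\sum_{j=0}^{k-1}h^{\otimes j}\otimes h_2\otimes h_1^{\otimes(k-1-j)}.$$
Since $T_k$ is symmetric, its inner product with each term is at most $q(h_2)^{1/2}R^{k-1}\le R^k/\sqrt m$ in absolute value. Substitution in (2.1) proves the lemma. ∎

The second lemma is a standard bound for maximum likelihood on a net, in the manner of Le Cam (1973) and Birgé (2006).

**Lemma 2.2.** *Let $U$ satisfy (E). There is an estimator $\hat S$, with values in a countable subset of $U$, such that*
$$P_{S,\sigma}(\|\hat S-S\|>R)\le\exp\{-R^2/(256\sigma^2)\}$$
*for all $S\in U$, $R\ge8r_0$ and $\sigma\le\min\{r_0/2,(384A)^{-1/2}\}$.*

*Proof of Lemma 2.2.* Let $\mathcal N$ be a maximal $r_0$-separated subset of $U$. It is countable. Let $n_j$ be the supremum of the number of its points in a ball of radius $2^jr_0$.

By (E), $n_1\le e^{Ar_0^2}$. Covering the points in a ball by means of a maximal $2^{j-1}r_0$-separated subset gives $n_j\le e^{A4^{j-1}r_0^2}n_{j-1}$. Hence $\log n_j\le A4^jr_0^2/3$, and
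$$|\mathcal N\cap B(x,r)|\le e^{4Ar^2/3},\qquad r\ge r_0.\tag{2.2}$$

Enumerate $\mathcal N$, and let $\hat S$ be the first maximizer over $\mathcal N$ of
$$\ell(z)=\int z\,dY-\|z\|^2/2.$$
If there is no maximizer, let $\hat S$ be the first point of $\mathcal N$.

Given $S\in U$, choose $S_0\in\mathcal N$ with $\|S-S_0\|<r_0$. If $d=\|z-S_0\|\ge4r_0$, then $\ell(z)-\ell(S_0)$ is normal with variance $\sigma^2d^2$ and mean
$$(z-S_0,S-S_0)-d^2/2\le-d^2/4.$$
So it is nonnegative with probability at most $\frac12e^{-d^2/(32\sigma^2)}$.

Put $\rho=R/2$ and $u=\rho^2/(64\sigma^2)\ge1$. Sum over the shells $2^j\rho\le d<2^{j+1}\rho$ and use (2.2). The probability that $\ell(z)\ge\ell(S_0)$ for some $z\in\mathcal N$ with $d\ge\rho$ is at most
$$\frac12\sum_{j\ge0}\exp\Big\{4^j\rho^2\Big(6A-\frac1{32\sigma^2}\Big)\Big\}\le\frac12\sum_{j\ge0}e^{-4^ju}\le e^{-u}.$$
Outside this event the maximum is attained, and only in the finite set $\mathcal N\cap B(S_0,\rho)$. Then $\|\hat S-S\|\le\rho+r_0\le R$. ∎

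*Proof of Theorem 1.1(i).* Fix a test $K$ with power function $f$, and numbers $\delta>\Delta$, $\eta>0$. By the definition of $\Delta$ there is $R$ with the following property. For each $m$, there is a ball $B(x,R)$ in which the parts of $\Theta_1$ and $\Theta_2$ have projections at distance less than $\delta$ on every subspace of dimension at most $m$.

Choose $m$ so that the bound in Lemma 2.1 is at most $\eta$. Take the corresponding $x$, and the subspace $H$ given by that lemma. There are $x+h\in\Theta_1$ and $x+h'\in\Theta_2$ with $\|h\|,\|h'\|\le R$ and $\|\Pi_H(h-h')\|<\delta$. Gaussian shifts at distance $d$ have total variation distance $1-2\Phi(-d/(2\epsilon))$. Therefore
$$1-\alpha(K)-\beta(K)\le2\eta+f(x+\Pi_Hh')-f(x+\Pi_Hh)\le2\eta+1-2\Phi(-\delta/(2\epsilon)).$$
Let $\eta\to0$ and $\delta\downarrow\Delta$. ∎

*Proof of Theorem 1.1(ii).* By (i), we need only an upper bound for $\gamma_\epsilon$ when $\Delta>0$. Fix $0<\delta<\Delta$ and $0<\theta<1$. Choose $R\ge8r_0$ with $\theta R^2\ge256\delta^2$. There is $m$ such that, for each $x$, some subspace $H_x$ of dimension at most $m$ keeps the projections of $\Theta_1\cap B(x,R)$ and $\Theta_2\cap B(x,R)$ more than $\delta$ apart.

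Split the observation into independent $Y_1,Y_2$ with noise levels $\epsilon/\sqrt\theta$ and $\epsilon/\sqrt{1-\theta}$. Compute $\hat S$ from $Y_1$ by Lemma 2.2 with $U=\Theta_1\cup\Theta_2$, and put $H=H_{\hat S}$. Accept $\Theta_1$ iff $\Pi_HY_2$ is at distance less than $\delta/2$ from $\Pi_H(\Theta_1\cap B(\hat S,R))$. This rule is measurable because $\hat S$ has countably many values.

The decision is correct whenever $\|\hat S-S\|\le R$ and $\|\Pi_H(Y_2-S)\|<\delta/2$. For small $\epsilon$, each error probability is thus at most
$$e^{-\delta^2/\epsilon^2}+P\Big(\chi_m^2\ge\frac{(1-\theta)\delta^2}{4\epsilon^2}\Big).$$
Since $m$ does not depend on $\epsilon$, we get $\limsup\epsilon^2\log\gamma_\epsilon\le-(1-\theta)\delta^2/8$. Let $\theta\to0$ and $\delta\uparrow\Delta$. ∎

*Proof of Theorem 1.1(iii).* We construct finite sets $F_k\subset U$ by induction. Suppose that $F_1,\dots,F_{k-1}$ contain $n$ points in total. Since (E) fails, we can find $r_k\ge2Mk$ with $e^{kr_k^2}\ge2(n+1)$, a point $x_k$, and a finite $r_k$-separated subset of $U\cap B(x_k,2r_k)$ with more than $e^{kr_k^2}$ points.

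Delete the points at distance less than $r_k/2$ from $F_1\cup\dots\cup F_{k-1}$. Each earlier point causes at most one deletion. Delete one more point if this is needed to leave an even number. The remaining set $F_k$ has $N_k\ge e^{kr_k^2}/2$ points.

Distinct points of $F_j$ and $F_k$, $j\le k$, are at distance at least $Mk$. Hence all subsets of $F=\bigcup_kF_k$ are closed. Moreover, a ball of radius $R$ containing two or more points of $F$ meets only sets $F_k$ with $k\le2R/M$. Projecting on the span of these sets shows that every division of $F$ into two nonempty parts has $\Delta\ge M$.

We choose the division at random, as in the soft covering argument of Wyner (1975). Put $\epsilon_k^2=8/k$ and $L_a=dP_{a,\epsilon_k}/dP_{x_k,\epsilon_k}$. For $a\in F_k$, the squared norm of $L_a$ in $L_2(P_{x_k,\epsilon_k})$ is at most $e^{kr_k^2/2}$.

Arrange $F_k$ in pairs $(a_i,b_i)$. Using independent fair signs $s_i$, assign one point of each pair to $\Theta_1$ and the other to $\Theta_2$. The difference of the two uniform mixtures satisfies
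$$E\Big\|\frac2{N_k}\sum_is_i(L_{a_i}-L_{b_i})\Big\|^2\le\frac4{N_k}e^{kr_k^2/2}\le8e^{-kr_k^2/2}.$$
For each $k$ fix signs for which the squared norm obeys this bound. The total variation distance between the mixtures then tends to zero, so $\gamma_{\epsilon_k}\to1$. Since $\epsilon_k\to0$, monotonicity gives $\gamma_\epsilon=1$ for every $\epsilon$. ∎

## 3. Proof of Theorems 1.2 and 1.3. Arbitrary sets of alternatives

*Proof of Theorem 1.2(i).* By scaling let $\epsilon=1$. Fix $\mu_1,\mu_2$ and a test $K$ with errors $\alpha,\beta$ and power function $f$. The supports of $\mu_1,\mu_2$ lie in a finite-dimensional subspace, which we identify with $\mathbb R^d$. Averaging over the orthogonal noise turns $K$ into a function on $\mathbb R^d$ and does not change $f$ there.

Let $q(y)=(2/\pi)^{d/4}e^{-\|y\|^2}$. The product $q(y-S)q(y-a)$ equals $e^{-\|S-a\|^2/2}$ times the density of $N((S+a)/2,\,I/4)$. Under this normal law, $2y-a$ has law $N(S,I)$. Consequently
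$$\int q(y-S)\,q(y-a)\,K(2y-a)\,dy=e^{-\|S-a\|^2/2}f(S).\tag{3.1}$$

Put $u_i=q*\mu_i$. With Lebesgue inner products, $(u_i,u_j)=\langle\mu_i,\mu_j\rangle_1$. Define
$$G(y)=\int q(y-a)\big(K(2y-a)-\tfrac12\big)\,\mu_1(da).$$
Because $\mu_1$ is positive, $|G|\le u_1/2$. By (3.1),
$$(G,u_1)\le(\alpha-\tfrac12)\|u_1\|^2,\qquad (G,u_2)\ge(\tfrac12-\beta)(u_1,u_2).$$
The Cauchy–Schwarz inequality now gives
$$1-\alpha-\beta\le\Big(G,\ \frac{u_2}{(u_1,u_2)}-\frac{u_1}{\|u_1\|^2}\Big)\le\frac12\bigg(\frac{\|u_1\|^2\|u_2\|^2}{(u_1,u_2)^2}-1\bigg)^{1/2}.$$
Optimizing over $\mu_1,\mu_2$ proves (1.3). ∎

For the sufficiency statements we must obtain a test from a statistic whose mean under the alternative may come from rare events. We use the reverse hypercontractive inequality of Borell (1982). If $\xi,\xi'$ are independent standard Gaussian sequences, $F\ge0$, the numbers $q<p<1$ are nonzero and $0<\rho\le\sqrt{(1-p)/(1-q)}$, then
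$$\Big\|E\big[F(\rho\xi+\sqrt{1-\rho^2}\,\xi')\mid\xi\big]\Big\|_q\ge\|F(\xi)\|_p.\tag{3.2}$$
Here $\|Z\|_r=(EZ^r)^{1/r}$, and unbounded $F$ is covered by truncation. Nagda and Wein (2026) and Zheng and Wang (2026) applied inequalities of this kind to testing a simple hypothesis. The next lemma adapts their idea.

**Lemma 3.1.** *Let $g$ be integrable under $P_{S,1}$ for all $S\in\Theta_1\cup\Theta_2$. Suppose that*
$$E_{S,1}g\le0\ \text{ and }\ E_{S,1}|g-E_{S,1}g|^{3/2}\le V\quad(S\in\Theta_1),\qquad E_{S,1}g\ge1\quad(S\in\Theta_2).$$
*Then there is a test with $\alpha,\beta\le1/8$ at a noise level depending only on $V$.*

*Proof of Lemma 3.1.* Choose $M\ge1$ with $6VM^{-1/4}\le1/4$. Put $g_M=\max\{-M,\min(g,M)\}$ and $v=(g-M)_+$. With $\rho^2=1/10$ define
$$W(y)=E\,v\big(y+\sqrt{1-\rho^2}\,\xi'\big)^{5/4}.$$
We use two bounded statistics: $g_M$ at noise level $1$, and the indicator of $\{W>1/6\}$ at noise level $\rho$.

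Let $S\in\Theta_1$ and $Z=g-E_{S,1}g$, so that $Z\ge g$. Then
$$E_{S,1}g_M\le E_{S,1}(-M-Z)_+\le VM^{-1/2}\le1/4,$$
$$P_{S,\rho}(W>1/6)\le6E_{S,1}v^{5/4}\le6VM^{-1/4}\le1/4.$$

Let $S\in\Theta_2$. Since $g\le g_M+v$, either $E_{S,1}g_M\ge1/2$ or $E_{S,1}v\ge1/2$. In the second case apply (3.2) to $F=v(S+\cdot)^{5/4}$ with $p=4/5$ and $q=-1$. We obtain
$$E_{S,\rho}W^{-1}\le(E_{S,1}v)^{-5/4}<3,$$
and so $P_{S,\rho}(W>1/6)\ge1/2$.

Thus both statistics have mean at most $1/4$ on $\Theta_1$, and at each point of $\Theta_2$ one of them has mean at least $1/2$. Average each statistic over $k$ independent copies, and reject if either average exceeds $3/8$. By Chebyshev's inequality, some $k$ depending only on $M$ gives $\alpha,\beta\le1/8$. The copies can be produced from one observation at noise level $(11k)^{-1/2}$. ∎

*Proof of Theorem 1.2(ii).* Necessity follows from (1.3). For sufficiency, scale so that $\sigma=1$. This replaces the constants in (E) by $A\sigma^2$ and $r_0/\sigma$, which we again call $A$ and $r_0$. Put $R=8r_0$ and $b=\sqrt{1-\kappa^2}$.

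Fix $z\in\Theta_1$. We first test $\Theta_1\cap B(z,R)$ against the whole of $\Theta_2$. In $L_2(P_{z,1})$ the likelihood ratios $L_S=dP_{S,1}/dP_{z,1}$ satisfy
$$\frac{(L_S,L_{S'})}{\|L_S\|\,\|L_{S'}\|}=e^{-\|S-S'\|^2/2}.$$
Let $\mathcal C_1$ and $\mathcal C_2$ be the convex hulls of these functions over $\Theta_1\cap B(z,R)$ and over $\Theta_2$. If $u_i\in\mathcal C_i$, the cosine of the angle between $u_1$ and $u_2$ lies in $[0,\kappa]$. Also $\|u_1\|\ge E_{z,1}u_1=1$. Therefore $\|u_2-u_1\|\ge b$.

Separating the convex set $\mathcal C_2-\mathcal C_1$ from zero, we find $g$ with $\|g\|\le1/b$ and
$$E_{S',1}g-E_{S,1}g\ge1,\qquad S\in\Theta_1\cap B(z,R),\quad S'\in\Theta_2.$$
For $S\in B(z,R)$, Hölder's inequality gives
$$E_{S,1}|g|^{3/2}\le\|g\|^{3/2}\|L_S\|_4\le b^{-3/2}e^{3R^2/2}.$$
After subtraction of a constant, $g$ satisfies Lemma 3.1 with $V=3b^{-3/2}e^{3R^2/2}$. We get a test $K_z$ with both errors at most $1/8$, at a noise level independent of $z$.

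Now apply Lemma 2.2 to $U=\Theta_1$ at noise level $\min\{r_0/4,(384A)^{-1/2}\}$. For $S\in\Theta_1$, the probability of $\|\hat S-S\|>R$ is at most $e^{-4}<1/8$. Apply $K_{\hat S}$ to an independent observation. The type I error is at most $1/4$. The type II error is at most $1/8$, whatever the value of $\hat S$. Both noise levels depend only on $\kappa$, $A$ and $r_0$. ∎

*Proof of Theorem 1.3.* If the sets are distinguishable, take the power function of a test with $\alpha+\beta<1$. By (2.1) it has the required properties with $C=1/\epsilon$.

Conversely, let $f$ be given. Rescaling the signals, we may assume $C\le1/2$. By (2.1), for each $S\in\Theta_1$ there is $g_S\in L_2(P_{S,1})$ such that
$$E_{S',1}g_S=f(S')\quad\text{for all }S'\in L_2,\qquad \operatorname{Var}_{S,1}g_S\le\sum_{k\ge1}4^{-k}=1/3.$$
By Hölder's inequality each $g_S$ belongs to $L_{3/2}(P_{0,1})$. The difference of any two of them annihilates all likelihood ratios $dP_{S',1}/dP_{0,1}$, and these span a dense subspace of $L_3(P_{0,1})$ (Janson (1997, Chapter 2)). Since the measures $P_{S,1}$ are mutually equivalent, all the $g_S$ are versions of one statistic $g$.

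This statistic has mean $f$ everywhere and variance at most $1/3$ on $\Theta_1$. Lemma 3.1 applies to a suitable affine function of $g$. ∎

## 4. Proof of Theorem 1.4. Testing hypotheses about density

Here Lemma 2.1 is replaced by the weak regularity lemma of Frieze and Kannan (1999), whose short proof we recall. For a test $K$ on $\Omega^n$ and a partition $\mathcal P$, let $K_{\mathcal P}$ be the conditional expectation of $K$ under $P_Q^n$ given the product partition $\mathcal P^n$. Set it equal to zero on null cells.

**Lemma 4.1.** *For every density $Q$ and $\tau>0$ there is a partition $\mathcal P$ with at most $2^{n/\tau^2}$ cells such that*
$$\Big|\int(K-K_{\mathcal P})\prod_{i=1}^nu_i(x_i)\,dP_Q^n\Big|\le\tau$$
*for all measurable $u_i:\Omega\to[0,1]$.*

*Proof of Lemma 4.1.* Start from the trivial partition. If the inequality fails, then by multilinearity it fails for indicators of some $n$ sets. Refine $\mathcal P$ by these sets to obtain $\mathcal P'$. In $L_2(P_Q^n)$ we have
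$$\|K_{\mathcal P'}\|^2-\|K_{\mathcal P}\|^2=\|K_{\mathcal P'}-K_{\mathcal P}\|^2>\tau^2.$$
So there are at most $\tau^{-2}$ refinements, and each multiplies the number of cells by at most $2^n$. ∎

*Proof of Theorem 1.4.* Suppose the sets are distinguishable. By repetition there is a test $K$ on some $\Omega^n$ with $\alpha+\beta\le1/2$. Put $\eta=1/(10n)$. Given $R$ and $Q$, apply Lemma 4.1 with $\tau=\eta R^{-n}$. The bound on the number of cells does not depend on $Q$.

For $S\in B(Q,R,\eta)$ put $\tilde S=\min(S,RQ)$. Then $\tilde S=RQu$ with $0\le u\le1$, and $\|S^{\otimes n}-\tilde S^{\otimes n}\|_1\le n\eta$. Hence
$$\Big|\int(K-K_{\mathcal P})\,dP_S^n\Big|\le R^n\tau+n\eta\le2n\eta.$$
The test $K_{\mathcal P}$ depends only on the cells containing the observations. So for $S\in\Theta_1$ and $S'\in\Theta_2$, both in $B(Q,R,\eta)$,
$$\frac12\le\int K\,d(P_{S'}^n-P_S^n)\le4n\eta+n\,d_{\mathcal P}(S,S').$$
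This gives $d_{\mathcal P}(S,S')\ge\eta$ and proves (L).

Conversely, assume (L) and (D). Take $\eta$ from (L), then $n$, $R$ and $\hat Q$ from (D), and then $m$ from (L). Compute $\hat Q$ from the first $n$ observations, and let $\mathcal P$ be the partition that (L) assigns to it.

The cell frequencies of $N$ further observations have expected $\ell_1$-error at most $\sqrt{m/N}$. For $N>256m/\eta^2$, this error is below $\eta/2$ with probability at least $7/8$. Accept $\Theta_1$ iff the frequencies are at $\ell_1$-distance less than $\eta/2$ from the cell probabilities of some member of $\Theta_1\cap B(\hat Q,R,\eta)$.

By (L), the decision is correct whenever $S\in B(\hat Q,R,\eta)$ and the error of the frequencies is below $\eta/2$. Both error probabilities are therefore at most $1/4$, and the sets are distinguishable. ∎
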